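# The worst-case rate of cutting-surface consensus: two independent agents can be nearly as slow as a grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many rounds the cutting-surface consensus approach needs to solve a distributed robust convex program with restriction parameter $\epsilon$, when its subproblems are solved exactly. Firstly, suppose that every agent adds its own most violated constraint, and that the constraints are smooth in an uncertainty parameter ranging over a $p$-dimensional cube. Then $m$ agents need $O(m\epsilon^{-p/2})$ rounds, which is the size of their uniform grids. We prove that this exponent cannot be improved. For every $\delta>0$, two agents with polynomial constraints and an ill-conditioned strictly convex objective can need $\Omega(\epsilon^{-p/2+\delta})$ rounds, with dimension and degree depending only on $p$ and $\delta$. Secondly, two agents can need $\Omega(\epsilon^{-1/7})$ rounds on a Euclidean projection problem of fixed dimension with polytopic uncertainty and unit Slater margin. Thirdly, one max-consensus per round removes the slowdown. If only the most violated agent adds a cut, the dimensions and the number of agents are fixed, and the constraints are uniformly analytic in the uncertainty, then the number of rounds is polylogarithmic in $1/\epsilon$. Finally, it follows that multicut Benders decomposition can be exponentially slower than its single-cut version.

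## I. Introduction

In distributed robust optimization, several agents choose one decision, and each agent has a private constraint that must hold for every value of an uncertain parameter. A standard way to handle such constraints goes back to Blankenship and Falk [3]: enforce finitely many scenarios, solve the resulting problem, add the most violated scenario, and repeat. Mitsos [4] obtained exactly feasible points by tightening the right-hand sides by $\epsilon$. Mehrotra and Papp [5] developed a central version with nonlinear cuts, and Bürger, Notarstefano and Allgöwer [6] distributed the linear-cut version over a network.

Fu and Wu [1] combined these ideas in the cutting-surface consensus approach, where every agent adds the scenario that is worst for itself. They proved finite termination and left the convergence rate open. Their companion paper [2] certifies suboptimality and also proves finite termination.

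The known rates concern centralized methods. Packing arguments give $O(\epsilon^{-n})$ iterations in dimension $n$ [7], [8]. Under strong convexity, duality with the Frank–Wolfe method gives an error $O(1/k)$ after $k$ iterations [9], [10]. Eventual linear convergence is known for an exchange method under regularity conditions at the solution [11]. The classical slow example in fixed dimension [12, Ch. XV] relies on ties between solutions of the finite problem, which strict convexity excludes. None of these results shows how distributing the constraints affects the rate.

The aim of this paper is *to find the worst-case rate of cutting-surface consensus, and to decide whether the agents lose anything by choosing their cuts independently.*

One might expect no loss, because the cuts added by the agents always include the globally deepest one. However, the additional shallow cuts can steer the iterate along a very long path. The main contributions are as follows.

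1. For smooth constraints on a $p$-dimensional cube, the worst-case exponent of independent cutting, taken over all decision dimensions, is exactly $p/2$. Two agents with polynomial constraints approach it (Theorem 1). For the scalar uncertainty of [1], the exponent is $1/2$.
2. With multidimensional polytopic uncertainty, a polynomial slowdown persists for a perfectly conditioned objective (Theorem 2).
3. If only the deepest cutting surface is added, then in fixed dimension the number of rounds is polylogarithmic for analytic uncertainty and $\epsilon^{-o(1)}$ for $C^\infty$ uncertainty (Theorem 3). The constraints may be nonlinear and nonsmooth in the decision, and no nondegeneracy is assumed.
4. The same gap separates the multicut method of Birge and Louveaux [13] from the single-cut method, already with two scenarios (Corollary 2).

Several tools are borrowed. The recursion in Proposition 3 resembles the enforced-constraint arguments for LP-type problems [14]. The determinant argument in Proposition 4 is the one used for barycentric spanners [15]. Lemma 2 combines a Christoffel–Darboux identity with the entrywise-power rank argument of [16]. Theorem 2 uses the locality of the Hilbert curve [17].

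Section II states the problem and the two cutting rules. Section III proves the main results, Section IV treats Benders decomposition, and Section V concludes. Two lemmas on polynomials are proved in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $e_1$ is the first unit vector, and $\operatorname{conv}$ is the convex hull. Degrees of polynomials are total degrees.

## II. Problem Statement

Agents $1,\dots,m$ seek a solution of the distributed robust convex program

$$\min_{x\in X}\ F(x)=\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad g_i(x,y)\le0\quad\forall y\in Y_i,\ i=1,\dots,m.\tag{DRCP}$$

**Assumption 1 (Convexity and Slater point).** The set $X\subset\mathbb R^n$ is compact and convex, and each $Y_i\subset[-1,1]^p$ is nonempty and compact. The functions $f_i$ and $g_i$ are continuous and convex in $x$, and $F$ is strictly convex. There are $\hat x\in X$ and $s>0$ such that $g_i(\hat x,y)\le-s$ for all $i$ and $y\in Y_i$.

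**Assumption 2 (Connectivity).** The union of the directed communication graphs over any $S$ consecutive time slots is strongly connected.

Fix $0<\epsilon\le s$. Finite sets $Y_i^k\subset Y_i$ define the approximation

$$\min_{x\in X}\ F(x)\quad\text{s.t.}\quad g_i(x,y)\le-\epsilon\quad\forall y\in Y_i^k,\ i=1,\dots,m.\tag{ADRCP$^k$}$$

This problem is feasible and has a unique solution. We call $g_i(\cdot,y)+\epsilon$ the *cut* at $y$.

**Algorithm 1.** Start with $Y_i^1=\emptyset$. Round $k=1,2,\dots$ consists of the following steps.

1. Compute the solution $x^k$ of (ADRCP$^k$).
2. Each agent finds a maximizer $y_i^k$ of $g_i(x^k,\cdot)$ on $Y_i$. The agent is *violated* if $g_i(x^k,y_i^k)>0$.
3. If no agent is violated, return $x^k$.
4. Otherwise, enlarge the finite sets by one of two rules.
   - **Rule I (independent).** Every violated agent adds $y_i^k$.
   - **Rule C (coordinated).** Only the agent with the largest value $g_i(x^k,y_i^k)$ adds its point. Ties are broken by index.

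Let $N_{\rm I}$ and $N_{\rm C}$ be the numbers of rounds in which cuts are added under the two rules.

**Assumption 3 (Exact subproblems).** Steps 1 and 2 are carried out exactly, as in [2].

Assumptions 1–3 are in force throughout. We count rounds of Algorithm 1 and not the work inside Steps 1 and 2.

**Remark 1.** In Algorithm 2 of [1], a violated agent adds its maximizer and keeps its restriction parameter. Run that algorithm with exact subproblem solutions, empty initial sets and initial restrictions $\epsilon$. It coincides with Rule I for as long as all agents are violated. Both lower bounds below keep all agents violated, so they apply to it directly.

**Remark 2.** Rule C requires one max-consensus on a value and an index. The set of agents that know the maximum grows in every window of $S$ slots until it contains all agents, so $(m-1)S$ slots suffice. The same exchange performs Step 3.

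**Proposition 1 (Quality of the output).** *A point $x^k$ returned by Algorithm 1 is feasible for all agents. If $F^*$ is the optimal value of (DRCP), then*
$$F(x^k)-F^*\le(\epsilon/s)\,(F(\hat x)-F^*).$$

*Proof.* Feasibility is the stopping test. If $x^*$ solves (DRCP), then $(1-\epsilon/s)x^*+(\epsilon/s)\hat x$ is feasible for every (ADRCP$^k$). Convexity of $F$ gives the bound. ∎

## III. Main Results

### A. The Worst-Case Rate of Independent Cuts

**Theorem 1 (Rate of independent cuts).** *Let $Y_i=[-1,1]^p$ for all $i$.*

*(a) If every $\nabla_yg_i(x,\cdot)$ is $B$-Lipschitz, then $N_{\rm I}\le C_p\,m\,(1+B/\epsilon)^{p/2}$, where $C_p$ depends only on $p$.*

*(b) For every integer $L\ge p$ there are positive constants $n,C,c,\epsilon_0$, depending only on $p$ and $L$, with the following property. For every $\epsilon\le\epsilon_0$ there is an instance with $m=2$ and $s=1$ such that:*

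- *$X\subset[-C,C]^n$ is a polytope, and $F$ is a strictly convex quadratic whose modulus of convexity may depend on $\epsilon$;*
- *each $g_i$ is affine in $x$, and is a polynomial in $y$ of degree at most $6L+4$ with coefficients bounded by $C$ on $X$;*
- *under Rule I, both agents are violated and have unique maximizers in every round before the last, and*
$$N_{\rm I}\ge c\,\epsilon^{-\frac{pL}{2(p+L)}}.$$

The exponent in (b) tends to $p/2$ as $L\to\infty$. The instances satisfy the hypothesis of (a) with $B$ independent of $\epsilon$.

*Proof of (a).* Suppose that agent $i$ adds $y'$, later adds $y$ in round $k$, and both points lie in the relative interior of the same face of the cube. The gradient of $g_i(x^k,\cdot)$ along this face vanishes at $y$. Hence
$$\epsilon<g_i(x^k,y)-g_i(x^k,y')\le\tfrac B2\|y-y'\|^2.$$
A packing bound on each of the $3^p$ faces limits the number of cuts of each agent. Every round counted by $N_{\rm I}$ adds a cut. ∎

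The same estimate shows that a fixed uniform grid of $O(\epsilon^{-p/2})$ scenarios per agent yields a feasible point in one solve. Thus part (b) says that adaptive cutting can generate almost as many scenarios as the grid, at the price of one solve for each.

We need two tools. The first turns a sequence of separating functions into a sequence of minimizers.

**Proposition 2 (Realization).** *Let $u^1,\dots,u^{N+1}\in\mathbb R^{n-1}$. For $1\le t\le N$, let $\Lambda_t$ be an affine function with $\Lambda_t(u^k)>0$ for $k<t$ and $\Lambda_t(u^t)=0$. Then there are $z_k\in(0,1]$ and $\eta>0$ with the following property. If $\bar x^k=(z_k,u^k)$ and $X=\operatorname{conv}\{\bar x^1,\dots,\bar x^{N+1}\}$, then for each $t\le N$ the point $\bar x^t$ minimizes $F(x)=z+\eta\|x\|^2$ on*
$$X_t=\{x=(z,u)\in X:\Lambda_t(u)\le0\}.$$

*Proof.* Let $\gamma>0$ be a lower bound for the numbers $\Lambda_t(u^k)$ with $k<t$, and let $\Gamma>0$ bound all $|\Lambda_t(u^k)|$. Choose $Z>1+\Gamma/\gamma$ and put $z_k=Z^{k-N-1}$.

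Write $x=(z,u)\in X_t$ as a convex combination of the points $\bar x^k$. Let $\alpha_-$ and $\alpha_+$ be the total weights on $k<t$ and on $k>t$. Then $\gamma\alpha_-\le\Gamma\alpha_+$, so
$$z-z_t\ge z_t\big((Z-1)\alpha_+-\alpha_-\big)\ge z_t\alpha_+(Z-1-\Gamma/\gamma).$$
This is positive unless $\alpha_+=\alpha_-=0$. Thus $\bar x^t$ is the unique minimizer of $z$ on the polytope $X_t$.

For small $\eta$, it follows that $\langle\nabla F(\bar x^t),v-\bar x^t\rangle>0$ for all $t$ and all other vertices $v$ of $X_t$. This implies optimality. ∎

The second tool gives polynomials with prescribed narrow peaks. Put $R=L+1$. For $r=0,\dots,L$, let $\tau_r=(r/R)e_1\in\mathbb R^p$, and let $U_r$ be the closed ball of radius $1/(8R)$ around $\tau_r$.

**Lemma 1 (Prescribed peaks).** *There is $C_1=C_1(p,L)$ with the following property. Take centres $c_r\in U_r$, radii $0<\rho_r\le1/(8R)$ and weights $0<\beta_r\le1$. Then there is a polynomial $h$ of degree at most $6L+4$, with coefficients bounded by $C_1$, that is nonpositive outside the open balls $\|y-c_r\|<\rho_r$. Moreover, for each $r$ and all $y\in[-1,1]^p$,*
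$$h(y)=\omega_r(y)\big(\rho_r^2-\|y-c_r\|^2\big),\qquad|\omega_r(y)-\beta_r|\le C_1\|y-c_r\|^2.\tag{1}$$

The construction simulates a counter with $L$ digits. In each round, one agent adds a shallow cut that advances the counter by one. The other agent has violated constraints far ahead of the current position, but it never selects them, because its maximizer lies at a higher and irrelevant peak. The two agents alternate these roles.

*Proof of Theorem 1(b).*

**Step (i): Parameters.** Put
$$\sigma=\sqrt{\epsilon/3},\qquad K=\big\lfloor(c_0/\sigma)^{p/(p+L)}\big\rfloor,\qquad\beta_*=\frac1{8K^2}.$$
Here $c_0=c_0(p,L)$ is small, and $\epsilon_0$ is chosen so that $K\ge2$. Since $L\ge p$, we have $\sigma K^2\le\sigma K^{1+L/p}\le c_0$.

Order the $N=(K+1)^L$ words $w\in\{0,\dots,K\}^L$ lexicographically, and write $w_{<d}=(w_1,\dots,w_{d-1})$. For small $c_0$, a cubic grid provides points $o(w)\in\mathbb R^p$ of norm at most $1/(16R)$ at pairwise distance at least $10K\sigma$. For a word $w$ and a prefix $u$ of length $d-1$, define
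$$b(w)=\tau_0+o(w),\qquad a(u,j)=\tau_d+o(u,0,\dots,0)+j\sigma e_1.$$

Decreasing $c_0$ if necessary, we may assume $4K\sigma\le1/(16R)$ and $C_1(4K\sigma)^2\le\beta_*/2$. All radii below are at most $4K\sigma$, and all weights are at least $\beta_*$. Then (1) has two consequences.

- Within distance $4K\sigma$ of $c_r$, we have $\beta_r/2\le\omega_r\le2\beta_r$.
- On the $r$th ball, $h(y)\le\beta_r\rho_r^2-(\beta_r-C_1\rho_r^2)\|y-c_r\|^2$. Hence the maximum on this ball is $\beta_r\rho_r^2$, and it is attained only at $c_r$.

**Step (ii): The polynomials.** Let $\iota(j)=1$ for even $j$ and $\iota(j)=2$ for odd $j$. For each word $w$, Lemma 1 gives polynomials $h_1^w,h_2^w$ with the following balls, where $d=1,\dots,L$.

| Region | Agent | Centre | Radius |
|---|---|---|---|
| $U_0$ | both | $b(w)$ | $4K\sigma$ |
| $U_d$ | $\iota(w_d)$ | $a(w_{<d},w_d)$ | $2\sigma$ |
| $U_d$ | the other agent | $a(w_{<d},w_d-1+3K)$ | $3K\sigma$ |

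If $w$ is not the last word, its *active digit* is the largest $d$ with $w_d<K$. In that case three balls receive weight 1: both balls for $U_d$, and the ball for $U_0$ of the agent other than $\iota(w_d)$. All remaining balls have weight $\beta_*$, as do all balls of the last word.

**Step (iii): The maximizers.** A ball of weight $\beta_*$ has height at most $2\sigma^2$. Let $d$ be the active digit of $w$.

- Agent $\iota(w_d)$ has the unique maximizer $a(w_{<d},w_d)$, with value $4\sigma^2$.
- The other agent has the unique maximizer $b(w)$, with value $16K^2\sigma^2>9K^2\sigma^2$.

Both values exceed $\epsilon=3\sigma^2$. We say that these two points are *generated* at $w$. Thus, for $0\le j<K$, the point $a(u,j)$ is generated by agent $\iota(j)$ at the word $(u,j,K,\dots,K)$. At the last word, both maxima are below $\epsilon$.

**Step (iv): Earlier cuts hold.** We claim that $h_i^w\le0$ at every point generated by agent $i$ before $w$. It suffices to show that such a point lies in none of the open balls of $h_i^w$. Only the ball for its own region could contain it.

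- An earlier point $b(w')$ is at distance at least $10K\sigma$ from $b(w)$.
- Consider $a(u,j)$ with $u$ of length $d-1$ and $u\ne w_{<d}$. It is at distance at least $9K\sigma$ from $a(w_{<d},0)$. Both balls for $U_d$ lie within distance $7K\sigma$ of the latter point.
- If $a(w_{<d},j)$ was generated before $w$, then $j\le w_d-1$. It therefore lies outside the open ball of radius $3K\sigma$. If it belongs to agent $\iota(w_d)$, then $j\le w_d-2$, so it lies outside the open ball of radius $2\sigma$.

**Step (v): Separating functions.** Fix $w$ and $d$, and write $u=w_{<d}$ and $J=w_d$. For a pair of polynomials $h=(h_1,h_2)$, put
$$\Lambda_d^w(h)=\sum_{j\in\{J-1,J-2\},\ j\ge0}h_{\iota(j)}\big(a(u,j)\big).$$
The points in this sum were generated before $w$.

Consider a word $w'$ with $w'_{<d}=u$, and write $j=w'_d$. If $j=J$, each point in the sum lies on the boundary of the corresponding ball, so $\Lambda_d^w(h^{w'})=0$.

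We claim that $\Lambda_d^w(h^{w'})>0$ if $j<J$. Let $\beta$ be the common weight of the two balls of $w'$ for $U_d$. If $J=j+1$, the sum equals $4\beta\sigma^2$. If $J\ge j+2$, write the two indices as $j+f$ and $j-1+e$ with $e$ and $f$ even. Then $f\ge0$ and $\max\{f,2\}\le e\le K$. By Step (i),
$$\Lambda_d^w(h^{w'})\ge-2\beta\sigma^2f^2+\tfrac12\beta\sigma^2e(6K-e)\ge\beta\sigma^2\big(\tfrac52e^2-2f^2\big)>0.$$

Now let $\Lambda^w=\sum_d\zeta^d\Lambda_d^w$ with $\zeta>0$. Then $\Lambda^w(h^w)=0$. Suppose that $w'$ precedes $w$ and first differs from it in digit $d$. At $h^{w'}$, the terms with index below $d$ vanish and term $d$ is positive. There are finitely many pairs of words, so for small $\zeta$ we have $\Lambda^w(h^{w'})>0$ whenever $w'$ precedes $w$.

**Step (vi): The instance.** Let the decision be $x=(z,h_1,h_2)$, where the polynomials are represented by their coefficients. Set
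$$g_i(x,y)=h_i(y)-\epsilon.$$
Apply Proposition 2 to the functions $\Lambda^w$ and to the pairs $h^w$ in lexicographic order, followed by the constant pair $(-1,-1)$. This defines $X$ and $F$, and we take $f_1=f_2=F/2$. The appended point is a Slater point with $s=1$.

Suppose that the first $t-1$ iterates are $\bar x^1,\dots,\bar x^{t-1}$. By Step (iii), the stored scenarios are exactly the points generated before the $t$th word. By Step (iv), $\bar x^t$ is feasible for (ADRCP$^t$). By Step (v), the feasible set of (ADRCP$^t$) is contained in $X_t$. Hence $x^t=\bar x^t$.

By induction, $N_{\rm I}=(K+1)^L-1\ge K^L$, which is the required bound. ∎

### B. A Well-Conditioned Instance

The parameter $\eta$ in Proposition 2 can be extremely small. The next result shows that good conditioning does not prevent a polynomial slowdown.

**Theorem 2 (Euclidean projection).** *There are absolute constants $c,\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$ there is an instance with $m=2$, $n=146$, $p=144$ and $s=1$ such that:*

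- *$X$, $Y_1$ and $Y_2$ are polytopes in the unit balls;*
- *$F(x)=\frac12\|x-q\|^2$ with $\|q\|=1$;*
- *$g_i(x,y)=\langle y,\xi\rangle-u-\epsilon$, where $x=(z,\xi,u)\in\mathbb R\times\mathbb R^{144}\times\mathbb R$;*
- *under Rule I, both agents are violated and have unique maximizers in each of the first $\lfloor c\,\epsilon^{-1/7}\rfloor$ rounds.*

*Proof.* **Step (i): A table of cut values.** The Hilbert curve enumerates a square grid of side $2^\ell$ as $H(0),H(1),\dots$. Consecutive points are adjacent, and each aligned block of $4^l$ indices fills an aligned square of side $2^l$. If $4^{l-1}<|a-b|\le4^l$, then $H(a)$ and $H(b)$ lie in one such square or in two that share a side. Therefore $\|H(a)-H(b)\|^2\le5\cdot4^l\le20|a-b|$.

Let $N\ge2$. Put $P_k=H(\lfloor k/24\rfloor)$ for $0\le k\le N+1$, using the smallest sufficient grid. Then $\|P_k\|^2=O(N)$, and
$$1\le\|P_k-P_{k'}\|^2\le\tfrac56|k-k'|\qquad\text{if }k\equiv k'\ (\mathrm{mod}\ 24),\ k\ne k'.\tag{2}$$

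For $1\le j,k\le N$, define $b_j(k)=3N(1-(j-k)^2)$. With congruences taken modulo 24, define
$$a_j(k)=\begin{cases}1-\|P_j-P_k\|^2,&j-k\equiv0,\\ j-k+1+\|P_{j+1}-P_k\|^2,&j-k\equiv-1,\\ j-k+2+\|P_{j-1}-P_k\|^2,&j-k\equiv1,\\ j-k+2,&\text{other odd }j-k,\\ 0,&\text{other even }j-k.\end{cases}$$
Agent $i$ owns the rows $a_j$ with $j\equiv i\pmod2$ and the rows $b_j$ with $j\not\equiv i\pmod2$. The table has three properties.

*(T1) In column $k$, the unique largest row of one agent is $a_k$, with value 1. The unique largest row of the other agent is $b_k$, with value $3N$.*

Indeed, $a_j(k)\le0$ when $j-k$ is even and nonzero, $a_j(k)<3N$ always, and $b_j(k)\le0$ for $j\ne k$.

*(T2) If $j<k$, then $a_j(k)\le0$ and $b_j(k)\le0$.*

This follows from (2) in each case. In the third case, $k-j+1=24l$ with $l\ge1$, and $a_j(k)\le3-24l+20l<0$.

*(T3) With $a_0=0$, we have $a_{t-1}(k)+a_{t-2}(k)\ge t-k$ for $2\le t\le N$ and all $k$.*

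For $t=2$, the inequality $a_1(k)\ge2-k$ follows from the definition and (2). For $t\ge3$, let $j\in\{t-1,t-2\}$ be the index for which $j-k$ is odd.

- If $j-k\not\equiv\pm1$, then $a_j(k)\ge t-k$ and the other term is zero.
- If $j-k\equiv1$, then $a_j(k)\ge t-k+\|P_{j-1}-P_k\|^2$, and the other term is at least $-\|P_{j-1}-P_k\|^2$.
- If $j-k\equiv-1$ and $j=t-1$, then $a_j(k)\ge t-k$ and the other term is zero.
- If $j-k\equiv-1$ and $j=t-2$, the squared distances cancel and the sum equals $t-k$.

**Step (ii): The instance.** On each residue class of $k$, every row is a linear function of the six bounded numbers
$$\big(1,\ k/N,\ k^2/N^2,\ P_k/\sqrt N,\ \|P_k\|^2/N\big),$$
with coefficients of size $O(N^3)$. Use a separate block of six coordinates for each class. This gives vectors $\xi_k\in\mathbb R^{144}$ with $\|\xi_k\|\le1$, and an absolute constant $C_0\ge1$, such that every row has the form $k\mapsto C_0N^3\langle y,\xi_k\rangle$ with $\|y\|\le1$. Choose one such $y$ for each row, and let $Y_i$ be the convex hull of the vectors of agent $i$.

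Put $N=\lfloor(128C_0^2\epsilon)^{-1/7}\rfloor$ and $\rho=4C_0N^4\epsilon$. Then
$$\rho\le1/32,\qquad\rho^2\le N\epsilon/8.\tag{3}$$
Define
$$\bar x^k=\Big(\rho\big(1+k^2/N^2\big),\ \frac{\rho\,\xi_k}{2N},\ 0\Big),\qquad\hat x=(0,0,1),\qquad q=-\hat x,$$
and let $X=\operatorname{conv}\{\bar x^1,\dots,\bar x^N,\hat x\}$ and $f_1=f_2=F/2$. At $\bar x^k$, the cut belonging to a row equals $2\epsilon$ times the entry of that row in column $k$. At $\hat x$, every cut equals $-1$.

**Step (iii): Optimality.** Let $\mu_t=2t\rho^2(1+t^2/N^2)/N^2$, so that $\mu_t\le4\rho^2/N$. Since $k^2-t^2=2t(k-t)+(k-t)^2$, for $k\ne t$ we have
$$\langle\nabla F(\bar x^t),\bar x^k-\bar x^t\rangle\ge\mu_t(k-t)+\frac{\rho^2}{N^2}-\frac{\rho^2}{2N^2}\ge\mu_t(k-t).$$
We also have $\langle\nabla F(\bar x^t),\hat x-\bar x^t\rangle=1-\|\bar x^t\|^2\ge\frac12$.

Let $\Lambda_t$ be the sum of the cuts of the rows $a_{t-1}$ and $a_{t-2}$, omitting nonpositive indices. Put $\lambda_t=\mu_t/(2\epsilon)$, which is at most $\frac14$ by (3). Then
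$$\langle\nabla F(\bar x^t),x-\bar x^t\rangle+\lambda_t\Lambda_t(x)\ge0\qquad\forall x\in X.\tag{4}$$
Indeed, at $x=\bar x^k$ this follows from (T3), or from $k\ge t$ when $t=1$. At $x=\hat x$ it follows from $\Lambda_t(\hat x)\ge-2$. The left side is affine, so (4) holds on $X$.

Suppose that the first $t-1$ iterates are $\bar x^1,\dots,\bar x^{t-1}$. By (T1), the stored cuts are those of $a_j$ and $b_j$ with $j<t$. By (T2), $\bar x^t$ is feasible for (ADRCP$^t$), and by (4) it is optimal. Hence $x^t=\bar x^t$ for all $t\le N$, and (T1) shows that both agents are violated in these rounds. ∎

### C. Convergence Analysis for Coordinated Cuts

**Theorem 3 (Rate of coordinated cuts).** *Suppose that $|g_i|\le M$ on $X\times Y_i$. Suppose also that, for every $i$ and $x\in X$, some polynomial in $y$ of degree at most $D$ is within $\epsilon/4$ of $g_i(x,\cdot)$ on $Y_i$. Then*
$$N_{\rm C}\le\Big[C\,m\,(D+1)^{(p+1)^2}\log(2+M/\epsilon)\Big]^n,$$
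*where $C$ depends only on $n$ and $p$. Strict convexity of $F$ may be replaced by uniqueness of the solution in every Step 1.*

Suppose that Rule C adds cuts in rounds $1,\dots,N$. Let $y^k$ be the scenario added in round $k$, let $\ell_k$ be its cut, and put $v_k=\ell_k(x^k)>\epsilon$. Then
$$\ell_j(x^k)\le0\quad(j<k),\qquad\ell_j(x^k)\le v_k\quad(\text{all }j,k).\tag{5}$$
The second inequality is what coordination provides. For $0\le a\le N$, define the set of *successors*
$$\mathcal C(a)=\{b:\ a<b\le N,\ \ \ell_b(x^k)\ge-nv_k\ \text{ whenever }a<k\le b\}.$$

**Proposition 3 (Short chains).** *If $|\mathcal C(a)|\le H$ for all $a$, then $N\le(1+H)^n$.*

*Proof.* Fix $t\le N$ and put $E=\operatorname{conv}\{x^1,\dots,x^t\}$. The values $F(x^k)$ are nondecreasing, so $F\le F(x^t)$ on $E$. By uniqueness, $x^t$ is the only point of $E$ that satisfies the first $t-1$ cuts. Hence no point of $E$ satisfies the first $t$ cuts.

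The convex sets $\{x\in X:\ell_j(x)\le0\}$ all contain $\hat x$. Helly's theorem therefore gives a set $I\subset\{1,\dots,t\}$ with $|I|\le n$ such that $\max_{j\in I}\ell_j>0$ on $E$. By convexity, $\max_{j\in I}\sum_k\alpha_k\ell_j(x^k)>0$ for every probability vector $\alpha$ on $\{1,\dots,t\}$. The minimax theorem for matrices now gives weights $\lambda_j\ge0$, supported on $I$, such that
$$\sum_j\lambda_j\ell_j(x^k)>0\qquad(1\le k\le t).\tag{6}$$
Taking $k=t$ shows that $\lambda_t>0$.

Given $a<t$, choose an index $b>a$ with the largest weight. For $a<k\le t$, the terms of (6) with $j\le a$ are nonpositive. By (5), each remaining term with $j\ne b$ is at most $\lambda_bv_k$. Thus $\ell_b(x^k)\ge-nv_k$, and $b\in\mathcal C(a)$.

Start from $a=0$ and repeat this choice. The indices increase within $I$, so they reach $t$ in at most $n$ steps. Every round is therefore the end of a chain of at most $n$ successors starting from 0. Hence $N\le H+\dots+H^n$. ∎

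The number of successors must be bounded polynomially in $D$, because $D$ grows as $\epsilon$ decreases. A volume argument in the space of polynomials would give an exponential bound. The next lemma avoids this loss.

**Lemma 2 (Points separated by bounded polynomials).** *Let $z_1,\dots,z_T\in\mathbb R^p$, where $T\ge2$, and let $Q\ge1$. Suppose that for each $a\ne b$ there is a polynomial $h$ of degree at most $D$ with $\max_j|h(z_j)|\le Q$ and $|h(z_a)-h(z_b)|\ge1$. Then*
$$T\le2\big(1+48DQ\ln^2T\big)^p.$$

**Proposition 4 (Few successors).** *Under the hypotheses of Theorem 3, there is $C=C(n,p)$ such that, for all $a$,*
$$|\mathcal C(a)|\le C\,m\,(D+1)^{(p+1)^2}\log(2+M/\epsilon).$$

*Proof.* Fix an agent $i$, and let $b_1<b_2<\dots$ be the rounds in $\mathcal C(a)$ in which it adds the cut. Choose polynomials $\pi_l$ of degree at most $D$ that are within $1/4$ of $(g_i(x^{b_l},\cdot)+\epsilon)/v_{b_l}$ on $Y_i$.

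The matrix $A_{jl}=\pi_l(y^{b_j})$ has rank at most $r=(D+1)^p$, and its entries are bounded in absolute value by $\Gamma=2+M/\epsilon$. By (5) and the definition of $\mathcal C(a)$,
$$A_{ll}\ge\tfrac34,\qquad A_{jl}\le\tfrac14\quad(j<l),\qquad|A_{jl}|\le n+1\quad(j\ge l).\tag{7}$$

We divide the indices into consecutive blocks. Fix a determinant on the column space of $A$. Choose a basis of columns with the largest absolute determinant, and divide its vectors by $\Gamma$. This is the initial working basis, and its entries are at most 1 in absolute value.

Now scan the columns in order. If a column has a coefficient of absolute value greater than 2 in the working basis, substitute it for the corresponding basis vector and begin a new block at this column. Each substitution more than doubles the absolute determinant, which never exceeds $\Gamma^r$ times its initial value. Hence there are at most $1+r\log_2\Gamma$ blocks.

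Consider a block that begins at $l_0$. Its working basis consists of initial vectors and of columns with index at most $l_0$. By (7), their entries in the rows $j\ge l_0$ are bounded by $n+1$. Every column of the block has coefficients bounded by 2 in this basis. Therefore $|A_{jl}|\le2r(n+1)$ for all $j,l$ in the block.

For $j<l$ in the block, (7) shows that the values of $2\pi_l$ at $y^{b_l}$ and $y^{b_j}$ differ by at least 1. Lemma 2 applies with $Q=4r(n+1)$. The size $T$ of the block therefore satisfies $T=1$ or $T\le C(D+1)^{p(p+1)}\ln^{2p}T$. It follows that $T\le C'(D+1)^{p(p+1)+1}$. Multiplying by the number of blocks and by $m$ proves the claim. ∎

*Proof of Theorem 3.* Combine Propositions 3 and 4. ∎

**Corollary 1.** *Fix $m,n,p$ and $M$. As $\epsilon\to0$, the following bounds hold.*

*(a) If the functions $g_i(x,\cdot)$ extend holomorphically to a common complex neighbourhood of $[-1,1]^p$ with a common bound, then $N_{\rm C}=O\big(\log^{n((p+1)^2+1)}(1/\epsilon)\big)$. For scalar uncertainty, this is $O(\log^{5n}(1/\epsilon))$.*

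*(b) If they are $C^\infty$ on a common neighbourhood of $[-1,1]^p$, with each derivative bounded uniformly in $x$, then $N_{\rm C}=O(\epsilon^{-\delta})$ for every $\delta>0$.*

*(c) On the instances of Theorems 1(b) and 2, $N_{\rm C}=O(\log^n(1/\epsilon))$.*

*Proof.* We use the classical approximation theorems of Bernstein and Jackson [18]. In case (a), the error of best approximation by polynomials of degree $D$ decays geometrically, so $D=O(\log(1/\epsilon))$ suffices. In case (b), it decays faster than every power of $D$, so $D=\epsilon^{-o(1)}$ suffices. In case (c), $D$ is constant. ∎

## IV. Case Study: Multicut Benders Decomposition

Consider minimizing $\Phi=F+Q_1+Q_2$ over $X$, where $Q_1,Q_2\ge0$ are convex recourse costs. The multicut method [13] keeps a cutting-plane model of each $Q_i$. The single-cut method keeps one model of $Q_1+Q_2$. Both start from the zero model, minimize $F$ plus the model, and add supporting planes at the minimizer. The *gap* is the best value of $\Phi$ found so far minus the current model minimum.

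At the same query points, the multicut model is at least as tight as the single-cut model. Nevertheless, it can lead to a far longer run.

**Corollary 2.** *For every sufficiently small $\epsilon$, take $X\subset\mathbb R^{146}$ and $F$ from Theorem 2. There are polyhedral $\sqrt2$-Lipschitz functions $Q_1,Q_2\ge0$ for which the multicut method needs $\Omega(\epsilon^{-1/7})$ iterations to reach gap $\epsilon$, whereas the single-cut method needs $O(\log^{147}(1/\epsilon))$.*

*Proof.* Put $Q_i(x)=\max\{0,\ \max_{y\in Y_i}g_i(x,y)+\epsilon\}$.

Suppose that the multicut method has visited $\bar x^1,\dots,\bar x^{t-1}$, where $t\le N$. By (T1), it holds the same cuts as in the proof of Theorem 2. By (T2), its model vanishes at $\bar x^t$. The cuts in $\Lambda_t$ belong to different agents and $\lambda_t\le1$, so the model is at least $\lambda_t\Lambda_t$. By (4), the next iterate is $\bar x^t$, with model minimum $F(\bar x^t)$. For $j\le t$, (T1) and (3) give
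$$\Phi(\bar x^j)-F(\bar x^t)\ge6N\epsilon-\tfrac12\|\bar x^t\|^2\ge6N\epsilon-3\rho^2>\epsilon.$$
Thus the gap exceeds $\epsilon$ for $N$ iterations.

The single-cut method is Algorithm 1 for one agent with variables $(x,\theta)\in X\times[0,2]$, objective $F(x)+\theta$, and constraint
$$\sum_{i=1}^2t_i\big(g_i(x,y_i)+\epsilon\big)-\theta-\epsilon\le0\qquad\forall\,t_i\in[0,1],\ y_i\in Y_i.$$
The constraint is bounded and has degree 2 in the uncertainty. The point $(\hat x,2)$ is a Slater point, and each finite problem has a unique solution. Theorem 3 applies with $n=147$, and the stopping test implies that the gap is at most $\epsilon$. ∎

## V. Conclusion

With exact subproblem solutions and smooth uncertainty on a cube, cutting-surface consensus has the same worst-case exponent as a uniform grid once two agents cut independently. Allowing only the most violated agent to cut costs one max-consensus per round. For analytic uncertainty in fixed dimension, it gives a polylogarithmic number of rounds, and the output is feasible for every agent with an explicit suboptimality bound.

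These are worst-case results, and the slow instances depend on $\epsilon$. The exponent in Theorem 3 grows with $n$, so that theorem does not make the method competitive with centre-based cutting methods in high dimension.

Three questions remain. Firstly, the exact exponent for a fixed degree and decision dimension is unknown. Secondly, our examples do not decide whether independent cuts can be polynomially slow when the uncertainty is scalar and analytic and the objective is also well conditioned. Finally, the round bounds should be combined with an analysis of inexact distributed subproblem solvers.

## Appendix

### A. Proof of Lemma 1

Put $E_r(y)=\|y-c_r\|^2-\rho_r^2$ and $W_r=\prod_{r'\ne r}E_{r'}$. The first coordinates of the centres differ by at least $3/(4R)$. Hence $W_r(c_r)$ is bounded below by a positive constant depending only on $R$.

Choose a polynomial $\psi$ that has the same value and gradient as $\sqrt{\beta_r/W_r}$ at $c_r$, for every $r$. It can be taken in the form
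$$\psi(y)=\psi_1(y_1)+\sum_{l=2}^py_l\,\psi_l(y_1).$$
For $l\ge2$, Lagrange interpolation determines $\psi_l$ from the prescribed $l$th partial derivatives. Hermite interpolation then determines $\psi_1$ from the prescribed values and derivatives in $y_1$. Thus $\deg\psi\le2R-1$. The interpolation data are bounded and the nodes are separated, so the coefficients are bounded in terms of $p$ and $R$.

Define $h=-\psi^2\prod_rE_r$ and $\omega_r=\psi^2W_r$. Then $\deg h\le6R-2=6L+4$, and $h\le0$ wherever all $E_r\ge0$. Moreover, $h=-\omega_rE_r$, $\omega_r(c_r)=\beta_r$ and $\nabla\omega_r(c_r)=0$. The second derivatives of $\omega_r$ are uniformly bounded on the cube, so Taylor's theorem gives (1). ∎

### B. Proof of Lemma 2

Let $V_j\subset\mathbb R^T$ be the space of value vectors, at $z_1,\dots,z_T$, of polynomials of degree at most $jD$. Let $\Pi_j$ be the orthogonal projector onto $V_j$, and put $\kappa_j(a)=(\Pi_j)_{aa}$. Then
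$$1/T=\kappa_0(a)\le\kappa_1(a)\le\dots\le1.$$
The differences $\Delta_j=\Pi_j-\Pi_{j-1}$ are also orthogonal projectors.

**Step (i): Off-diagonal entries.** Fix $a\ne b$, take the corresponding polynomial $h$, and let $G=\operatorname{diag}(h(z_1),\dots,h(z_T))$. This matrix is symmetric, has norm at most $Q$, and maps each $V_j$ into $V_{j+1}$. For $j\ge1$, it follows that $(I-\Pi_j)G\Pi_j=\Delta_{j+1}G\Delta_j$. Subtracting the transpose gives
$$G\Pi_j-\Pi_jG=\Delta_{j+1}G\Delta_j-\Delta_jG\Delta_{j+1}.$$
The $(a,b)$ entry on the left is $(h(z_a)-h(z_b))(\Pi_j)_{ab}$. Applying the Cauchy–Schwarz inequality on the right yields
$$|(\Pi_j)_{ab}|\le Q\sqrt{\big(\kappa_{j+1}(a)-\kappa_{j-1}(a)\big)\big(\kappa_{j+1}(b)-\kappa_{j-1}(b)\big)}.\tag{8}$$

**Step (ii): Choice of the degree.** Let $J=\lceil6Q\ln T\rceil$. Call $j\in\{1,3,\dots,2J-1\}$ *bad for $a$* if
$$\kappa_{j+1}(a)-\kappa_{j-1}(a)>\frac{\kappa_j(a)}{2Q}.$$
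In that case $\kappa_{j+1}(a)/\kappa_{j-1}(a)>1+1/(2Q)$. The product of these ratios over all the odd indices is $\kappa_{2J}(a)/\kappa_0(a)\le T$. Since $\ln(1+1/(2Q))\ge1/(3Q)$, at most $3Q\ln T\le J/2$ indices are bad for $a$.

By averaging, some $j$ is bad for at most $T/2$ points. On the remaining points, (8) shows that the matrix
$$\Omega_{ab}=\frac{(\Pi_j)_{ab}}{\sqrt{\kappa_j(a)\kappa_j(b)}}$$
has unit diagonal and off-diagonal entries of absolute value at most $1/2$.

**Step (iii): Rank.** Let $\nu=\lceil\log_2T\rceil$. The entrywise $\nu$th power of $\Omega$ is strictly diagonally dominant, so it is nonsingular. Hence the entrywise $\nu$th power of $\Pi_j$ has rank at least $T/2$. Its columns belong to $V_{\nu j}$, and therefore
$$T/2\le\dim V_{\nu j}\le(1+\nu jD)^p.$$
Finally, $j\le2J\le16Q\ln T$ and $\nu\le3\ln T$. ∎
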